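# A Short Proof of the Concave Value Function Extension for Revenue Management in Attended Home Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a theorem of Lebedev, Goulart and Margellos which states that, under three assumptions, the value function of the delivery slot pricing problem has a finite-valued, concave extension at every time step. The original proof uses a contraction estimate, an explicit fixed point, a change of decision variables and a Hessian computation. We replace these with a direct finiteness check and a four-line inequality, obtained by drawing at random one of the price vectors that are optimal at the surrounding states. The argument does not use concavity of the revenue, and it shows that one of the three assumptions is redundant. A two-slot example shows that the key remaining assumption cannot be dropped.

## 1 Introduction

### 1.1 Slot Pricing and Concave Value Functions

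An online grocer can steer customers towards convenient delivery slots by varying its delivery charges. The optimal charges solve a dynamic program (DP) with far too many states to enumerate, so its value function is approximated in practice [5]. Cutting-plane approximations [3, 4] rely on this function having a concave extension. Lebedev, Goulart and Margellos gave conditions under which it has one [1, Theorem 2].

Their proof has two parts. For finiteness, they recast the DP as a stochastic shortest path problem, derive a contraction estimate in a weighted norm and compute a fixed point. For concavity, they follow [6] in writing the revenue as a function of the purchase probabilities. They prove this function concave through its Hessian and a Schur complement, and then invoke a theorem on partial maximisation. Their later paper [2] takes the same route to concavity under different hypotheses. Concavity of the revenue has other proofs, see [7], but we know of no earlier proof of the theorem that avoids it.

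We show that it can be avoided. If a state is an average of other states, the seller can draw one of their optimal price vectors at random. The draw averages the revenues and the purchase probabilities exactly, and it cannot outperform the best deterministic decision. Mixing decisions is a classical device in revenue management, used for prices in [8] and for offer sets in [9]. Our contribution is the observation that it gives the whole inductive step here.

Section 2 recalls the model, Section 3 states the theorem and Section 4 proves it. Section 5 examines the hypotheses on an example and Section 6 concludes. The Appendix matches our main assumption to its wording in [1].

### 1.2 Notation

We write $1_{a,s}$ for the unit vector with index $(a,s)$ and $\operatorname{conv}(\cdot)$ for the convex hull. Weights $\mu_i$ always form a finite family of positive numbers with sum one.

## 2 Revenue Management Problem Formulation

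### 2.1 Problem Statement

We use the model of [1]. There are finite sets $A$ of areas and $S$ of slots, and time steps $T=\{1,\dots,\bar t\}$. A state is a vector of order counts in
$$X:=\{x\in\mathbb Z^{A\times S}\mid 0\le x\le\bar x\}.$$
We also call a pair $(a,s)$ a slot, and say that it is *full* at $x$ if $x_{a,s}=\bar x_{a,s}$. Each order earns $r\in\mathbb R$ plus its delivery charge. The delivery cost is $C:X\to\mathbb R_+$.

In each step a customer arrives with probability $\lambda\in(0,1)$ and comes from area $a$ with probability $\pi(a)$. A charge $d_{a,s}$ lies in $[\underline d,\bar d]$, or equals $\infty$ if the slot is closed. An order for $(a,s)$ is placed with the multinomial logit probability
$$p_{a,s}(d):=\lambda\pi(a)\frac{w_s(d_{a,s})}{1+\sum_{k\in S}w_k(d_{a,k})},\qquad w_s(z):=e^{\beta_c+\beta_s+\beta_dz},\tag{1}$$
where $\beta_d<0$ and $w_s(\infty)=0$. Let $D$ be the set of admissible charge vectors, specified below, and let $P:=\{p(d)\mid d\in D\}$.

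### 2.2 Dynamic Programming Formulation

Define the expected revenue and the expected continuation value by
$$R(d):=\sum_{a,s}p_{a,s}(d)(r+d_{a,s}),\qquad g_t(x,p):=V_t(x)+\sum_{a,s}p_{a,s}\,[V_t(x+1_{a,s})-V_t(x)],$$
omitting terms of probability zero. For $x\in X$, the DP is
$$V_{\bar t+1}(x)=-C(x),\qquad V_{t-1}(x)=\mathcal TV_t(x):=\max_{d\in D}\{R(d)+g_t(x,p(d))\}.\tag{2}$$

At a full slot, (2) refers to a point outside $X$. The treatment of such points is left implicit in [1], which introduces the charge $\infty$ but defines $D$ with finite charges only. Our proof covers both resulting conventions at once.

* **(I) Finite charges.** $D=[\underline d,\bar d]^{A\times S}$, as defined in [1], and each $V_t$ has arbitrarily prescribed real values outside $X$. (The value $-\infty$ would force $V_{\bar t}(\bar x)=-\infty$.)
* **(II) Closable slots.** $D=([\underline d,\bar d]\cup\{\infty\})^{A\times S}$ and $V_t=-\infty$ outside $X$, as the same authors specify in [3].

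## 3 Concave Continuous Extension Theorem

### 3.1 Definitions

**Definition 1** (cf. [1, Definition 5(b)]). A function $h:Z\to\mathbb R\cup\{-\infty\}$ on a set $Z\subseteq\mathbb R^n$ is *concave extensible* if
$$h(z)\ge\sum_i\mu_ih(z^i)\quad\text{whenever } z,z^i\in Z \text{ and } z=\sum_i\mu_iz^i.\tag{3}$$

For a real-valued $h$ on $X$, condition (3) says that the graph of $h$ lies on the upper boundary of its convex hull. That boundary is the graph of a finite-valued, continuous, concave extension of $h$ to $\operatorname{conv}(X)$.

### 3.2 Assumptions

We keep the numbering of [1].

**Assumption 1.** The function $-C$ is concave extensible on $X$.

**Assumption 2.** $C(x+1_{a,s})-C(x)\le\bar d+r$ whenever $x$ and $x+1_{a,s}$ lie in $X$.

**Assumption 3.** At each step of the recursion (2), if $V_t$ is finite-valued and concave extensible on $X$, then $g_t$ is concave extensible on $X\times\operatorname{conv}(P)$.

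In [1], the last assumption is worded on $X\times P$. The following lemma, proved in the Appendix, shows that our wording asks no more.

**Lemma 1.** *Under (I), $P=\operatorname{conv}(P)$. Under (II) with $\underline d<\bar d$, if $V_t$ is finite-valued on $X$ and $g_t$ is concave extensible on $X\times P$, then $g_t$ is concave extensible on $X\times\operatorname{conv}(P)$.*

The first statement covers the set $P$ defined in [1]. The only case left out is (II) with a single price. There $P$ is finite, and Section 5 shows that the theorem would be false without the convex hull.

### 3.3 Statement of Main Results

The main result is [1, Theorem 2], without Assumption 2.

**Theorem 2.** *Under Assumptions 1 and 3, $V_t$ is finite-valued and concave extensible on $X$ for all $t\in T$.*

It follows from two statements about a single step of the DP.

**Proposition 3.** *If $V_t$ is finite-valued on $X$, then the maximum in (2) is finite and attained for every $x\in X$.*

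**Proposition 4.** *If, in addition, $g_t$ is concave extensible on $X\times\operatorname{conv}(P)$, then $\mathcal TV_t$ is concave extensible on $X$.*

## 4 Finiteness and Concavity Preservation

### 4.1 Proof of Proposition 3

Fix $x$ and the set of closed slots. The remaining charges range over a compact box, on which the objective is either real and continuous or identically $-\infty$. There are finitely many such boxes, and at least one is of the first kind: close no slot under (I), and every slot under (II). ∎

### 4.2 Proof of Proposition 4 and Theorem 2

For fixed $x$, the function $g_t(x,\cdot)$ is affine, so for $p^i\in\operatorname{conv}(P)$,
$$g_t\Big(x,\sum_i\mu_ip^i\Big)=\sum_i\mu_i\,g_t(x,p^i).\tag{4}$$
This includes infinite values: under (II), both sides are $-\infty$ exactly when some $p^i$ is positive on a slot that is full at $x$.

Let $x=\sum_i\mu_ix^i$ with $x,x^i\in X$. Choose a maximiser $d^i$ in (2) at $x^i$ and put $p^i:=p(d^i)$. Then
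$$
\begin{aligned}
\sum_i\mu_i\,\mathcal TV_t(x^i)
&=\sum_i\mu_iR(d^i)+\sum_i\mu_i\,g_t(x^i,p^i) &&\text{by the choice of } d^i,\\
&\le\sum_i\mu_iR(d^i)+g_t\Big(x,\sum_i\mu_ip^i\Big) &&\text{by (3) for } g_t,\\
&=\sum_i\mu_i\big[R(d^i)+g_t(x,p^i)\big] &&\text{by (4)},\\
&\le\mathcal TV_t(x) &&\text{by (2), since } d^i\in D.
\end{aligned}
$$
This proves Proposition 4. ∎

The function $V_{\bar t+1}=-C$ is finite-valued on $X$, and it is concave extensible by Assumption 1. If $V_t$ has both properties, then so does $V_{t-1}$, by Assumption 3 and Propositions 3 and 4. Backward induction proves Theorem 2. ∎

## 5 Illustrative Example

This section concerns the hypotheses and is not needed for the proof. Take convention (II), one area, two slots, any $\lambda\in(0,1)$ and the following parameters.

| $\bar t$ | $\bar x$ | $r$ | $[\underline d,\bar d]$ | $\beta_c,\beta_1,\beta_2$ | $\beta_d$ | $C(x)$ |
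|---|---|---|---|---|---|---|
| $1$ | $(1,3)$ | $3$ | $[0,\delta]$ | $0$ | $-1$ | $x_1x_2$ |

A state can only be an average of states with the same $x_1\in\{0,1\}$, and $C$ is affine on these. Hence Assumption 1 holds. Assumption 2 holds because the marginal costs are at most $3$.

**Assumption 3 cannot be dropped.** For $\delta=0$ and $k=0,1,2$, comparing the four possible sets of open slots gives
$$\frac{V_1(0,k)}{\lambda}=\max\Big\{0,\ \frac{3-k}{2},\ \frac32,\ \frac{6-k}{3}\Big\}.$$
These values are $2$, $\frac53$ and $\frac32$. Since $\frac53<\frac12(2+\frac32)$, the function $V_1$ is not concave extensible.

The ratios $V_1(0,k)/\lambda$ are continuous in $\delta$ and independent of $\lambda$. The failure therefore persists for some fixed $\delta>0$ and every $\lambda$. Under (II), a small arrival rate thus does not guarantee Assumption 3, contrary to the discussion in [1, Section 3.2].

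**The convex hull is needed for a single price.** For $\delta=0$,
$$P=\lambda\{(0,0),(\tfrac12,0),(0,\tfrac12),(\tfrac13,\tfrac13)\},$$
and all four points are vertices of $\operatorname{conv}(P)$. On $X\times P$, condition (3) then only compares points with the same $p$. It holds for $g_2$, because $g_2(\cdot,p)$ is a convex combination of translates of $V_2$. Yet $V_1$ is not concave extensible.

## 6 Conclusions and Future Work

The concave extension theorem of [1] follows from the fact that the continuation value is affine in the purchase probabilities. Neither the fixed point, nor concavity of the revenue, nor Assumption 2 is needed.

Section 4.2 does not use the logit formula. Theorem 2, with Assumption 3 as worded here, therefore holds for any choice model for which the maxima in (2) are finite and attained. This includes finite mixtures of logit models, whose revenue need not be concave in the choice probabilities [11].

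Like the original theorem, ours is conditional on Assumption 3. In view of Section 5, conditions on the problem data that imply this assumption deserve further study.

## Appendix

*Proof of Lemma 1.* We use the known observation that logit price bounds are linear constraints on the purchase probabilities (cf. [10]). Areas with $\pi(a)=0$ contribute only zero coordinates to $P$, so we ignore them.

Put $p_{a,0}:=\lambda\pi(a)-\sum_sp_{a,s}$. By (1), $p=p(d)$ if and only if $p_{a,s}=w_s(d_{a,s})\,p_{a,0}$ for all $(a,s)$. Hence $p\in P$ if and only if every slot satisfies
$$w_s(\bar d)\,p_{a,0}\le p_{a,s}\le w_s(\underline d)\,p_{a,0}\tag{5}$$
or, under (II) only, has $p_{a,s}=0$. The inequalities (5) are linear, so $P$ is convex under (I).

Now consider (II) with $\underline d<\bar d$. Let $(x,p)=\sum_i\mu_i(x^i,p^i)$, with all points in $X\times\operatorname{conv}(P)$. By (4) we may split each $p^i$ into points of $P$, and so assume $p^i\in P$. We may also assume that every $g_t(x^i,p^i)$ is finite, since otherwise (3) is trivial. A slot that is full at $x$ is full at every $x^i$, so each $p^i$, and hence $p$, vanishes on it.

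Let $p^\circ\in P$ result from closing the slots that are full at $x$ and charging $(\underline d+\bar d)/2$ for the others. On the open slots, $p^\circ$ satisfies (5) strictly. Thus $p^\varepsilon:=(1-\varepsilon)p^\circ+\varepsilon p$ lies in $P$ for small $\varepsilon>0$. By (4), and by (3) on $X\times P$,
$$(1-\varepsilon)g_t(x,p^\circ)+\varepsilon g_t(x,p)=g_t(x,p^\varepsilon)\ge(1-\varepsilon)g_t(x,p^\circ)+\varepsilon\sum_i\mu_i\,g_t(x^i,p^i).$$
Cancelling the finite first term and dividing by $\varepsilon$ gives (3) at $(x,p)$. ∎

## References

Descriptions of [1] and [2] refer to their arXiv versions.

[1] D. Lebedev, P. Goulart and K. Margellos, "A concave value function extension for the dynamic programming approach to revenue management in attended home delivery," *European Control Conference*, pp. 999–1004, 2019. arXiv:1903.06647.

[2] D. Lebedev, P. Goulart and K. Margellos, "Dynamic programming for optimal delivery time slot pricing," arXiv:1910.11757. Published as "A dynamic programming framework for optimal delivery time slot pricing," *European Journal of Operational Research*, vol. 292, no. 2, pp. 456–468, 2021.

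[3] D. Lebedev, K. Margellos and P. Goulart, "Approximate dynamic programming for delivery time slot pricing: a sensitivity analysis," arXiv:2008.00780, 2020.

[4] D. Lebedev, P. Goulart and K. Margellos, "Gradient-bounded dynamic programming for submodular and concave extensible value functions with probabilistic performance guarantees," arXiv:2006.02910, 2020.

[5] X. Yang and A. K. Strauss, "An approximate dynamic programming approach to attended home delivery management," *European Journal of Operational Research*, vol. 263, no. 3, pp. 935–945, 2017.

[6] L. Dong, P. Kouvelis and Z. Tian, "Dynamic pricing and inventory control of substitute products," *Manufacturing & Service Operations Management*, vol. 11, no. 2, pp. 317–339, 2009.

[7] H. Li and W. T. Huh, "Pricing multiple products with the multinomial logit and nested logit models: concavity and implications," *Manufacturing & Service Operations Management*, vol. 13, no. 4, pp. 549–563, 2011.

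[8] G. Gallego and G. van Ryzin, "Optimal dynamic pricing of inventories with stochastic demand over finite horizons," *Management Science*, vol. 40, no. 8, pp. 999–1020, 1994.

[9] K. Talluri and G. van Ryzin, "Revenue management under a general discrete choice model of consumer behavior," *Management Science*, vol. 50, no. 1, pp. 15–33, 2004.

[10] P. W. Keller, R. Levi and G. Perakis, "Efficient formulations for pricing under attraction demand models," *Mathematical Programming*, vol. 145, pp. 223–261, 2014.

[11] H. Li, S. Webster, N. Mason and K. Kempf, "Product-line pricing under discrete mixed multinomial logit demand," *Manufacturing & Service Operations Management*, vol. 21, no. 1, pp. 14–28, 2019.
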